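\documentclass[11pt,letterpaper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title[The optimal cost of ABC in exponential families]{The optimal cost of approximate Bayesian computation in exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how many simulations rejection Approximate Bayesian Computation (ABC) needs per accepted draw, when the acceptance rule is arbitrary and the relative entropy of the posterior with respect to the ABC posterior may not exceed $\delta\le1$. Consider a full exponential family of order $q$ whose sufficient statistic has a log-concave density, $n\ge2$ independent observations, and a conjugate prior worth at most $n$ observations. With prior predictive probability at least $1-e^{-q}$, the least cost lies between $e^{G}(cq/\delta)^{q/4}$ and $e^{G}(Cq/\delta)^{q/4}$. Here $G$ is the relative entropy of the posterior with respect to the prior, and $c,C$ are universal constants. No limit is taken in $n$, $q$ or $\delta$. The lower bound covers every summary statistic, distance and kernel. The upper bound is attained by a skewed, truncated Gaussian kernel tuned to the posterior. For an arbitrary exponential family, with possibly discrete or dependent data, and a log-concave prior on the natural parameter, we show that the mean logarithm of the least cost is at most the mutual information plus $\frac q4\log\frac1\delta+Cq\log(2q)$. The proofs use the recent solutions of the slicing and Kannan--Lov\'asz--Simonovits problems.
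\end{abstract}

\maketitle

\section{Introduction}

This paper studies the smallest possible simulation cost of rejection ABC at a prescribed accuracy. The algorithm draws a parameter $\theta$ from the prior, simulates data, and keeps $\theta$ with a probability that depends on the simulated and the observed data, see \cite{MPRR} for a review. The kept values follow an approximation to the posterior. A stricter acceptance rule usually improves the approximation and lowers the acceptance probability. The user must choose the summary statistics, the distance, the kernel and the threshold that make up the rule.

Spiliopoulos \cite{Spil} turned this choice into an optimization problem: make the acceptance region as large as possible, subject to a bound on the relative entropy $H(P|P^{\varepsilon})$ between the posterior and its approximation. Working with $q$ sufficient statistics, mainly in exponential families, he computed the leading term of the constraint for small ellipses with semi-axes $\varepsilon_1,\dots,\varepsilon_q$. He left open a quantitative theory of what the choice of distance can achieve, in particular as the sample size $n$ grows.

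The available theory is mostly asymptotic and treats given forms of the rule. For a fixed smooth model and threshold $\varepsilon\to0$, the bias has order $\varepsilon^2$ and the cost has order $\varepsilon^{-q}$, with constants that depend on the model \cite{BVW,BCG,Blum,FP}. For fixed $q$ and $n\to\infty$, acceptance rates and limiting posteriors are known when the summaries satisfy a central limit theorem \cite{FMRR,LF}. The curse of dimensionality is usually derived from the volume of a ball, see for example \cite[Appendix B]{LW}. These results do not exclude a much better rule, and they do not describe the case where $q$ is comparable to $n$ or larger.

We allow all rules. Let $\tau$ be the observed sufficient statistic and $P_\tau$ the posterior. For a rule $K$, let $\alpha_K$ be its acceptance probability and $P^K$ the law of the kept parameter. We study
\begin{equation}\label{Eq:N}
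N(\tau,\delta)=\inf\left\{1/\alpha_K:\ H(P_\tau|P^K)\le\delta\right\},\qquad 0<\delta\le1.
\end{equation}
Let $G(\tau)$ be the information gain, that is, the relative entropy of the posterior with respect to the prior. Our main result is the formula
\begin{equation}\label{Eq:Main}
\log N(\tau,\delta)=G(\tau)+\frac q4\log\frac q\delta+\mathcal O(q),
\end{equation}
with a universal constant in the remainder. It holds for $n\ge2$ independent observations from any full exponential family whose sufficient statistic has a log-concave density, and any conjugate prior worth at most $n$ observations, outside a set of $\tau$ of prior predictive probability $e^{-q}$. The remainder has the same effect as multiplying $\delta$ by a bounded factor. Thus \eqref{Eq:Main} solves the optimization problem for these models up to a universal factor in the tolerance.

Our contribution has three parts. First, we prove the lower bound in \eqref{Eq:Main}. It shows that the cost is superexponential in $q$ for every model in the class and every rule, even after the factor $e^{G}$ has been set aside. A better proposal for $\theta$ addresses only that factor, see Remark \ref{R:Proposal}.

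Second, we construct a rule that attains the bound. It is a Gaussian kernel in the metric given by the posterior covariance, truncated to a convex set and multiplied by a logistic factor. In the setting of \eqref{Eq:Main}, no other rule improves on its accuracy, at equal cost, by more than a universal factor. This bounds what any other distance can gain, for all $n$ and $q$ at once. As in \cite{Spil}, the tuning uses functionals of the posterior, and we do not count the cost of estimating them.

Third, we remove all regularity from the model. For any exponential family and any log-concave prior on the natural parameter, we bound the mean of $\log N$ by the mutual information plus $\frac q4\log\frac1\delta+Cq\log(2q)$. So the exponent $q/4$, which is normally obtained from a Taylor expansion of the density of the statistic, does not require a density at all. This covers Gibbs random fields, including their phase transitions.

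The link with convex geometry starts from a formula of \cite{Spil}. For a constant carrier density, the leading coefficient in \cite[Corollary 3.5]{Spil} is the posterior variance of $\sum_i\varepsilon_i^2\theta_i^2$, with $\theta$ the natural parameter. For a log-concave posterior, bounding this variance is the thin-shell problem. We use the stronger Kannan--Lov\'asz--Simonovits (KLS) inequality \cite{BKL} and the slicing theorem \cite{KL}. They are applied to the sampling distributions in the lower bound, and to the posterior in the upper bound.

Bansal, Poudel and Scott \cite{BPS} study a related quantity, the least mutual information between the data and a summary that preserves the posterior to accuracy $\delta$. Their rate is also at least the mutual information between parameter and data, minus $\delta$. In the Gaussian location model it grows like $\frac q2\log\frac1\delta$. Our coefficient is half as large, because an ABC posterior is a mixture of posteriors in which first order errors can cancel.

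Section \ref{S:Results} gives the framework, the main theorems and the results that we quote. The lower bound is proved in Section \ref{S:Lower} and the upper bound in Section \ref{S:Upper}. Section \ref{S:General} treats general exponential families. Examples are in Section \ref{S:Examples} and conclusions in Section \ref{S:Conclusions}. The appendix contains the remaining proofs.

\section{Relative entropy and the cost of ABC}\label{S:Results}

Throughout, $c$ and $C$ are positive universal constants that may change from line to line. We write $H(P|Q)=\int\log(dP/dQ)\,dP$. Relative entropy does not depend on the parametrization, so we take $\theta\in\R^q$ to be the natural parameter. Given $\theta$, the sufficient statistic $T\in\R^q$ of the whole sample has law
\[
e^{\theta\cdot y-A(\theta)}R(dy),\qquad\theta\in\Theta=\{A<\infty\}.
\]
The sample size is absorbed in the carrier measure $R$ and in $A$. The prior $\Pi$ is a probability measure on $\Theta$ with Lebesgue density $\pi$. Set $W=A-\log\pi$, with $W=+\infty$ off $\Theta$, and $\Lambda(y)=\log\int e^{\theta\cdot y-W(\theta)}d\theta$. The prior predictive law of $T$ and the density of the posterior $P_y$ are
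\[
m(dy)=e^{\Lambda(y)}R(dy),\qquad f_y(\theta)=e^{\theta\cdot y-W(\theta)-\Lambda(y)}.
\]

A \emph{rule} is a measurable function $K:\R^q\to[0,1]$ with $\alpha_K=\int K\,dm>0$. It may depend on the observed value $\tau$, on $\delta$ and on the model. A simulation is accepted with probability $K(T)$. With $a_K(\theta)=\E[K(T)|\theta]$, the ABC posterior is
\begin{equation}\label{Eq:PK}
P^K(d\theta)=\frac{a_K(\theta)}{\alpha_K}\Pi(d\theta)=\frac1{\alpha_K}\int P_y(d\theta)K(y)\,m(dy).
\end{equation}
A rule based on other summaries, or on the raw data, can be replaced by its conditional expectation given $T$ without changing $a_K$. Hence \eqref{Eq:N} is an infimum over all summaries, distances and kernels. The function $N(\cdot,\delta)$ is $m$-measurable, because the sets $\{N<z\}$ are projections of Borel sets when $K$ ranges over the weak$^*$ compact, metrizable unit ball of $L^\infty(m)$.

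The information gain $G(\tau)=H(P_\tau|\Pi)$ has mean $I(\theta;T)$, the mutual information. Since $a_K\le1$, formula \eqref{Eq:PK} gives $\log N\ge G-\delta$ in every model. The quantities $N$ and $G$ are unchanged by the substitution $(\theta,T)\mapsto(B\theta,B^{-T}T)$ with $B$ an invertible matrix.

\begin{condition}\label{A:Model}
$R$ has a log-concave Lebesgue density, also denoted by $R$.
\end{condition}

\begin{condition}\label{A:Prior}
The function $W-\frac12A:\Theta\to(-\infty,\infty]$ is convex.
\end{condition}

\begin{condition}\label{A:Weak}
$W$ is finite and smooth on $\Theta$, and $\nabla^2W\preceq M\nabla^2A$ for some $M\ge1$.
\end{condition}

Every log-concave prior satisfies Condition \ref{A:Prior}. Condition \ref{A:Weak} limits the information in the prior relative to that in the data. For a sample of size $n$, a conjugate prior worth $\kappa$ observations is $\pi(\theta)\propto\exp\{\theta\cdot\rho-\frac\kappa nA(\theta)\}$. It satisfies both conditions, with $M=1+\kappa/n$.

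Under Condition \ref{A:Model}, write $p_\theta(y)=R(y)e^{\theta\cdot y-A(\theta)}$. The set $\Theta$ is then open, since an integrable log-concave function decays exponentially. Consequently $A\to\infty$ at $\partial\Theta$. Moreover, each $\tau$ in the interior of the support of $R$ has a maximum likelihood estimate $\hat\theta\in\Theta$, and $p_{\hat\theta}$ has mean $\tau$ \cite[Chapter 9]{BN}. Define
\[
D(\tau)=\int\log\frac{p_{\hat\theta}(\tau)}{p_\theta(\tau)}\,P_\tau(d\theta)\ \ge0.
\]
This is half the posterior mean of the likelihood ratio statistic. It is large when prior and data conflict.

\begin{theorem}\label{T:Main}
Assume Conditions \ref{A:Model} and \ref{A:Prior}. Let $\tau$ be in the interior of the support of $R$, and let $0<\delta\le1$.
\begin{enumerate}
\item[(i)] If Condition \ref{A:Weak} holds, every rule with $H(P_\tau|P^K)\le\delta$ satisfies
\[
\log\frac1{\alpha_K}\ge G(\tau)+\frac q4\log\frac q{M^2\delta}-Cq.
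\]
\item[(ii)] The rule $K_\delta$ defined in \eqref{Eq:Rule} satisfies $H(P_\tau|P^{K_\delta})\le\delta$ and
\[
\log\frac1{\alpha_{K_\delta}}\le G(\tau)+\frac q4\log\frac q\delta+4D(\tau)+Cq.
\]
\item[(iii)] If, given $\theta$, $T$ is a sum of $n\ge2$ i.i.d.\ vectors with a log-concave density, then $\int e^{D/3}dm\le2^q$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{C:Main}
Assume Conditions \ref{A:Model}--\ref{A:Weak} with $M=2$, and the hypothesis of (iii). For every $u>0$ there is a set of $m$-probability at least $1-e^{-u}$ on which, for all $0<\delta\le1$,
\[
-Cq\le\log N(\tau,\delta)-G(\tau)-\frac q4\log\frac q\delta\le Cq+12u.
\]
On the same set, every rule with $\alpha_K\ge\alpha_{K_\delta}$ has $H(P_\tau|P^K)\ge c\,e^{-48u/q}\,\delta$.
\end{corollary}

\begin{proof}
By (iii) and Markov's inequality, $D\le3(q\log2+u)$ with probability at least $1-e^{-u}$. Now (i) and (ii) give the first claim. If $\alpha_K\ge\alpha_{K_\delta}$ and $H(P_\tau|P^K)\le\delta'\le1$, then (i) at $\delta'$ and (ii) at $\delta$ give $\frac q4\log(\delta/\delta')\le Cq+12u$. This is the second claim.
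\end{proof}

Taking $u=q$ gives \eqref{Eq:Main}. The next theorem assumes nothing about the carrier.

\begin{theorem}\label{T:General}
Let $R$ be any carrier measure, and assume that $W$ is convex, as it is for every log-concave prior. Then, for $0<\delta\le1$,
\[
\int\log N(\tau,\delta)\,m(d\tau)\le I(\theta;T)+\frac q4\log\frac1\delta+Cq\log(2q).
\]
\end{theorem}

By Theorem \ref{T:Main}(i), the coefficients of $I(\theta;T)$ and of $\log(1/\delta)$ cannot be lowered in this class, and a remainder of order $q\log q$ is needed.

\subsection{Results on log-concave measures}

Let $X\in\R^q$ have a log-concave density $f$ and be isotropic, that is, have mean zero and identity covariance. We write $\|\cdot\|_p$ for $L^p$ norms of random variables.

\begin{enumerate}
\item[(F1)] (KLS inequality \cite[Theorem 1.1]{BKL}, also proved by Song and Zhang and in \cite{BK}.) For locally Lipschitz $h$, $\Var h(X)\le C\,\E|\nabla h(X)|^2$. Hence $\E e^{h(X)-\E h(X)}\le3$ if $h$ is $c$-Lipschitz \cite{BL}. Also $\Var(X^TBX)\le C\|B\|_{HS}^2$ for symmetric $B$, a case proved earlier by Letwin \cite{Letwin}.
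\item[(F2)] (Slicing theorem \cite{KL}.) $\sup f\le C^q$.
\item[(F3)] (Paouris \cite{Paouris}.) $\|\,|X|\,\|_p\le C(\sqrt q+p)$ for $p\ge1$, and $\mathbb P(|X|>r)\le e^{-cr}$ for $r\ge C\sqrt q$.
\item[(F4)] (Borell's lemma, see \cite{BGVV}.) $\|s\cdot X\|_j\le C(j/p)\|s\cdot X\|_p$ for $j\ge p\ge1$. Hence $\E e^{8|s\cdot X|}\le2$ and $\log\E e^{s\cdot X}\le C|s|^2$ for $|s|\le c$.
\item[(F5)] (Lov\'asz and Vempala \cite[Theorem 5.14]{LV}.) $f\ge c^q$ on the ball $\{|x|\le1/9\}$.
\item[(F6)] (Ball's functional Santal\'o inequality, see \cite{AKM}.) If $\phi,\psi\ge0$, $\phi$ is even, and $\phi(u)\psi(z)\le e^{-u\cdot z}$ for all $u,z\in\R^q$, then $\int\phi\int\psi\le(2\pi)^q$.
\item[(F7)] (Pr\'ekopa, and Brascamp and Lieb, see \cite{BrL}.) Marginals of log-concave functions are log-concave. A density that is $e^{-|s|^2/2t}$ times a log-concave function has covariance at most $t\,\mathrm{Id}$.
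\end{enumerate}

\section{A lower bound for all acceptance rules}\label{S:Lower}

In this section Conditions \ref{A:Model}--\ref{A:Weak} hold, and $\E$ is expectation under $P_\tau$. Let $g=\nabla^2A=\Cov(T|\theta)$ be the Fisher metric.

The density $dP^K/dP_\tau$ is a Laplace transform, so its square root is convex. A high acceptance probability forces the Hessian of this square root to be large. The next proposition shows that such a function cannot be nearly constant under the posterior.

\begin{proposition}\label{P:Convex}
For every smooth convex function $\varphi$ on $\Theta$,
\[
\E\tr(g^{-1}\nabla^2\varphi)\le CM\sqrt q\,(\E\varphi^2)^{1/2}.
\]
\end{proposition}

We first deduce the lower bound, and prove the proposition at the end of the section.

\begin{proof}[Proof of Theorem \ref{T:Main}(i)]
Write $H=H(P_\tau|P^K)\le\delta$. By \eqref{Eq:PK},
\begin{equation}\label{Eq:F}
F(\theta):=\frac{dP^K}{dP_\tau}(\theta)=\frac{a_K(\theta)\pi(\theta)}{\alpha_Kf_\tau(\theta)}=\frac{e^{\Lambda(\tau)}}{\alpha_K}\int K(y)R(y)e^{\theta\cdot(y-\tau)}dy.
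\end{equation}
So $F$ is smooth, and $\Sigma=\nabla^2\log F$ is the covariance of the density $Kp_\theta/a_K(\theta)$. By (F2) applied to $p_\theta$, this density is at most $C^q(\det g)^{-1/2}/a_K$. Its entropy is therefore at least $\log a_K+\frac12\log\det g-Cq$. Its entropy is also at most $\frac12\log\det(2\pi e\Sigma)$. By the inequality of arithmetic and geometric means,
\[
a_K^{2/q}\le C\det(g^{-1}\Sigma)^{1/q}\le\frac Cq\tr(g^{-1}\Sigma).
\]
Take $\varphi=\sqrt F-1$. Then $\nabla^2\varphi\succeq\frac12\sqrt F\,\Sigma\succeq0$. By Jensen's inequality, $\E\varphi^2=2-2\E\sqrt F\le2-2e^{-H/2}\le\delta$. Proposition \ref{P:Convex} now gives
\begin{equation}\label{Eq:Local}
\E\left[\sqrt F\,a_K^{2/q}\right]\le CM\sqrt{\delta/q}.
\end{equation}
We have $\E\log F=-H$, and \eqref{Eq:F} gives $\E\log a_K=\log\alpha_K+G(\tau)-H$. Applying Jensen's inequality to \eqref{Eq:Local},
\[
-\frac H2+\frac2q\left(\log\alpha_K+G(\tau)-H\right)\le\log\left(CM\sqrt{\delta/q}\right).
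\]
Since $H\le1$, this is the claim.
\end{proof}

\begin{remark}\label{R:Proposal}
Since $P_\tau(\sqrt F<1/2)\le4\delta$, inequality \eqref{Eq:Local} gives, for every $\lambda>0$,
\[
P_\tau\left(a_K(\theta)>(C\lambda^2M^2\delta/q)^{q/4}\right)\le4\delta+2/\lambda.
\]
For small $\delta$ and bounded $M$, a simulation is thus accepted with superexponentially small probability even at a typical draw from the exact posterior.
\end{remark}

To prove the proposition we need bounds on the derivatives of the Fisher metric. For a vector $v$, a covector $\xi$ and a matrix $S$, set
\[
|v|_g^2=v^Tgv,\qquad|\xi|_*^2=\xi^Tg^{-1}\xi,\qquad\|S\|_*=\|g^{-1/2}Sg^{-1/2}\|_{HS}.
\]
Let $\ell=\log\det g$. Subscripts on $A$ and $\ell$ denote partial derivatives, and $\nabla^3A[v]$ is the matrix $(\sum_kA_{ijk}v_k)_{ij}$. The first bound below is the strong self-concordance that Laddha, Lee and Vempala \cite{LLV} related to the KLS inequality.

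\begin{lemma}\label{L:Tensor}
On $\Theta$ we have $\|\nabla^3A[v]\|_*\le C|v|_g$, $\ |\nabla\ell|_*\le C\sqrt q$ and $\|\nabla^2\ell\|_*\le C\sqrt q$.
\end{lemma}

\begin{proof}
Fix $\theta$, and make a linear change of variables so that $g(\theta)=\mathrm{Id}$. Under $p_\theta$, the vector $Y=T-\nabla A(\theta)$ is isotropic and log-concave. The derivatives of $A$ are cumulants. So for symmetric $B$,
\[
\sum_{i,j,k}B_{ij}A_{ijk}v_k=\Cov(Y^TBY,v\cdot Y),\qquad
\sum_{i,j,k}B_{ij}A_{ijkk}=\Cov(Y^TBY,|Y|^2)-2\tr B.
\]
By (F1), these are at most $C\|B\|_{HS}|v|$ and $C\|B\|_{HS}\sqrt q$ in absolute value. The first estimate is the first claim. With $B=\mathrm{Id}$ it gives the second claim, because $\ell_k=\sum_iA_{iik}$. Finally,
\[
\ell_{ij}=\sum_kA_{ijkk}-\sum_{k,l}A_{ikl}A_{jkl}.
\]
The first matrix on the right has Hilbert--Schmidt norm at most $C\sqrt q$, by the second estimate. The other has quadratic form $\|\nabla^3A[v]\|_{HS}^2\in[0,C|v|^2]$, so it satisfies the same bound.
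\end{proof}

\begin{proof}[Proof of Proposition \ref{P:Convex}]
Let $V=-\log f_\tau$, so that $0\preceq\nabla^2V\preceq Mg$ and $\|\nabla^2V\|_*\le M\sqrt q$.

\emph{Step 1: cutoff functions.} By Condition \ref{A:Prior}, $V$ is at least $A/2$ plus an affine function, so $V\to\infty$ at $\partial\Theta$. As $e^{-V}$ is log-concave and integrable, the sublevel sets of $V$ are compact in $\Theta$, and $V$ has all moments under $P_\tau$.

By (F4), $|u|_g\le c$ implies that $\theta+u\in\Theta$ and $A(\theta+u)-A(\theta)-u\cdot\nabla A(\theta)\le1$. Condition \ref{A:Weak} then gives $V(\theta+u)\le V(\theta)+u\cdot\nabla V(\theta)+M$. Minimizing over such $u$ yields
\[
c|\nabla V|_*\le V-\min V+M.
\]
So $|\nabla V|_*$ has all moments. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The function $\zeta=\chi(V/r)$ has compact support in $\Theta$. As $r\to\infty$, $\zeta\to1$ pointwise, while $|\nabla\zeta|_*$ and $\|\nabla^2\zeta\|_*$ tend to zero in $L^p(P_\tau)$ for every $p<\infty$.

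\emph{Step 2: first integration by parts.} The symmetry of $A_{ijk}$ gives $\sum_j\partial_j(g^{-1})_{ij}=-(g^{-1}\nabla\ell)_i$. Hence, for every smooth $\varphi$,
\begin{equation}\label{Eq:Parts}
\E\left[\zeta\tr(g^{-1}\nabla^2\varphi)\right]=\E[w\cdot\nabla\varphi],\qquad w=g^{-1}\xi,\quad\xi=\zeta\nabla(V+\ell)-\nabla\zeta.
\end{equation}
Take $\varphi=V$ and let $r\to\infty$. This gives $\E|\nabla V|_*^2\le Mq+\E[|\nabla\ell|_*|\nabla V|_*]$. By Lemma \ref{L:Tensor}, $\E|\nabla V|_*^2\le CMq$. Since $|w|_g=|\xi|_*$ and the Jacobian matrix of $\xi$ is
\[
\nabla\xi=\zeta\nabla^2(V+\ell)+\nabla(V+\ell)\nabla\zeta^T-\nabla^2\zeta,
\]
we conclude that
\begin{equation}\label{Eq:w}
\limsup_{r\to\infty}\E|w|_g^2\le CMq,\qquad\limsup_{r\to\infty}\E\|\nabla\xi\|_*^2\le CM^2q.
\end{equation}

\emph{Step 3: second integration by parts.} Put $\partial^*w=w\cdot\nabla V-\operatorname{div}w$, so that $\E[w\cdot\nabla\varphi]=\E[\varphi\,\partial^*w]$. We have $\partial_i(\partial^*w)=(\nabla^2V\,w)_i+\partial^*(\partial_iw)$. As $w$ has compact support, this yields the standard identity
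\[
\E(\partial^*w)^2=\E[w\cdot\nabla(\partial^*w)]=\E\left[w^T\nabla^2V\,w+\tr\big((\nabla w)^2\big)\right].
\]
Differentiating $gw=\xi$ gives $\nabla w=g^{-1}S$ with $S=\nabla\xi-\nabla^3A[w]$. By Lemma \ref{L:Tensor},
\[
\tr\big((\nabla w)^2\big)\le\|S\|_*^2\le2\|\nabla\xi\|_*^2+C|w|_g^2.
\]
Also $w^T\nabla^2V\,w\le M|w|_g^2$. So \eqref{Eq:w} gives $\limsup_r\E(\partial^*w)^2\le CM^2q$. For convex $\varphi$, the integrand on the left of \eqref{Eq:Parts} is nonnegative. Fatou's lemma and the Cauchy--Schwarz inequality complete the proof.
\end{proof}

\section{A rule that attains the bound}\label{S:Upper}

In this section Conditions \ref{A:Model} and \ref{A:Prior} hold. Let $\bar\theta\in\Theta$ and $\Gamma$ be the posterior mean and covariance. After a linear change of variables we may assume $\Gamma=\mathrm{Id}$. In the original coordinates, $|s|^2$ below stands for $s^T\Gamma s$. The vector $X=\theta-\bar\theta$ is isotropic and log-concave under $P_\tau$, and $\E$ again refers to $P_\tau$.

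For a small universal constant $c_0\le1$, define
\[
t=c_0\sqrt{\delta/q},\qquad Q=\left\{s:\E e^{4|s\cdot X|}\le e^{\sqrt q}\right\},\qquad k(s)=e^{-|s|^2/2t}\,\mathbf 1_Q(s).
\]
The set $Q$ is a bounded, symmetric, convex neighborhood of $0$. Put $p(s)=p_{\bar\theta}(\tau+s)$ and $\sigma(z)=1/(1+e^{-z})$. Let $b\in\R^q$ minimize the convex function
\[
b\mapsto\int p(s)k(s)\log(1+e^{b\cdot s})\,ds.
\]
A minimizer exists, because $pk>0$ near $0$ and so the function tends to infinity with $|b|$. The rule is
\begin{equation}\label{Eq:Rule}
K_\delta(\tau+s)=k(s)\,\sigma(b\cdot s).
\end{equation}
The first order condition for $b$ says that the probability measure
\[
\nu(ds)=p(s)k(s)\sigma(b\cdot s)\,ds\big/a_{K_\delta}(\bar\theta)
\]
has mean zero.

Reweighting a kernel so that its first moment vanishes is a known device in smoothing \cite{HP}. The logistic weight has two further properties that we need. It is log-concave, and $\sigma(z)+\sigma(-z)=1$, which is the identity behind skew-symmetric distributions \cite{Azz}.

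Theorem \ref{T:Main}(ii) is the combination of the next two propositions.

\begin{proposition}\label{P:Accuracy}
If $c_0$ is small enough, then $H(P_\tau|P^{K_\delta})\le\delta$.
\end{proposition}

\begin{proposition}\label{P:Acceptance}
If $c_0$ is small enough, then $\alpha_{K_\delta}\ge c^q\,t^{q/2}e^{-G(\tau)-4D(\tau)}$.
\end{proposition}

Both proofs use $L(u)=\log\int e^{u\cdot s}\nu(ds)$. Every exponential tilt of $\nu$ is $e^{-|s|^2/2t}$ times a log-concave function. So (F7) gives $0\preceq\nabla^2L\preceq t\,\mathrm{Id}$. As $L(0)=0$ and $\nabla L(0)=0$,
\begin{equation}\label{Eq:L}
0\le L(u)\le t|u|^2/2,\qquad|\nabla L(u)|\le t|u|.
\end{equation}
Directly from the definitions,
\begin{equation}\label{Eq:aL}
\frac{a_{K_\delta}(\theta)}{p_\theta(\tau)}=\frac{a_{K_\delta}(\bar\theta)}{p_{\bar\theta}(\tau)}\,e^{L(\theta-\bar\theta)}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{P:Accuracy}]
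By \eqref{Eq:aL}, $dP^{K_\delta}/dP_\tau$ is proportional to $e^{L(X)}$. With $Y=L(X)-\E L(X)$,
\begin{equation}\label{Eq:HY}
\begin{split}
H(P_\tau|P^{K_\delta})&=\log\E e^Y\le\E(e^Y-1-Y)\\
&\le\tfrac12\E\left[Y^2\max(1,e^Y)\right]\le\tfrac12\|Y\|_4^2\left(1+\E e^{2Y}\right)^{1/2}.
\end{split}
\end{equation}
Let $\gamma=\|\,|\nabla L(X)|\,\|_4$. By \eqref{Eq:L} and (F3), $\gamma\le Ct\sqrt q$. Applying (F1) to $Y^2$ and to $Y$,
\[
\E Y^4=\Var(Y^2)+(\E Y^2)^2\le C\|Y\|_4^2\gamma^2.
\]
Hence $\|Y\|_4^2\le Ct^2q=Cc_0^2\delta$.

It remains to bound $\E e^{2Y}$. By (F3) there is a universal $C_1$ such that $r=C_1\sqrt q$ satisfies $P_\tau(|X|>r)\le e^{-\sqrt q}$. Since $\nu$ is carried by $Q$, Jensen's inequality gives $\E e^{4L(X)}\le e^{\sqrt q}$. As $Y\le L(X)$, the Cauchy--Schwarz inequality gives
\[
\E\left[e^{2Y};|X|>r\right]\le1.
\]
Next let $\tilde L(u)=\inf_v\{L(v)+tr|u-v|\}$. This function is $tr$-Lipschitz and at most $L$. It equals $L$ on $\{|u|\le r\}$, by convexity and \eqref{Eq:L}. Thus $Y\le\tilde L(X)-\E\tilde L(X)$ on $\{|X|\le r\}$. Since $tr\le c_0C_1$, (F1) gives $\E[e^{2Y};|X|\le r]\le3$ for small $c_0$. So the right side of \eqref{Eq:HY} is at most $Cc_0^2\delta\le\delta$.
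\end{proof}

For the acceptance probability we need to know that a log-concave density has a large symmetric part. The next lemma is a functional form of an inequality of Milman and Pajor \cite{MP}. Its proof, given in the appendix, is close to the entropy argument in \cite{HSTV}.

\begin{lemma}\label{L:Sym}
Let $U,U'$ be independent with log-concave density $f$ on $\R^q$. For $\lambda\ge0$ set $S_\lambda(z)=\int\sqrt{f(z+s)f(z-s)}\,e^{-\lambda|s|^2}ds$. Then
\[
S_\lambda(\E U)\ge2^{-q}e^{-\frac\lambda2\tr\Cov U}\qquad\text{and}\qquad\E\left[1\Big/S_0\Big(\frac{U+U'}2\Big)\right]\le2^q.
\]
\end{lemma}

For a convex function $h$ with $h(\theta)<\infty$, write $\Delta^h_\theta(u)=h(\theta+u)+h(\theta-u)-2h(\theta)\in[0,\infty]$.

\begin{proof}[Proof of Proposition \ref{P:Acceptance}]
Write $G=G(\tau)$ and $D=D(\tau)$.

\emph{Step 1: reduction to a symmetric integral.} Let $m(\tau)$ be the prior predictive density at $\tau$. Then $\pi(\theta)=f_\tau(\theta)m(\tau)/p_\theta(\tau)$ and $G+D=\log(p_{\hat\theta}(\tau)/m(\tau))$. By \eqref{Eq:aL} and $L\ge0$,
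\[
\alpha_{K_\delta}=\frac{m(\tau)}{p_{\bar\theta}(\tau)}\,a_{K_\delta}(\bar\theta)\,\E e^{L(X)}\ge e^{-G-D}a_{K_\delta}(\bar\theta).
\]
Let $p^\circ(s)=\min\{p(s),p(-s)\}$ and $k_1(s)=k(\sqrt t\,s)$. Both are even and log-concave, so $p^\circ(\sqrt t\,s)\ge p^\circ(s)$. Using $\sigma(z)+\sigma(-z)=1$,
\[
a_{K_\delta}(\bar\theta)\ge\int p^\circ(s)k(s)\sigma(b\cdot s)\,ds=\frac12\int p^\circ k\ge\frac{t^{q/2}}2J(0),\qquad J=p^\circ*k_1.
\]
It suffices to show that $J(0)\ge c^qe^{-3D}$.

\emph{Step 2: the mass of $p^\circ$.} The ratio $\sqrt{p_\theta(\tau+s)p_\theta(\tau-s)}/p_\theta(\tau)$ does not depend on $\theta$. By concavity of the log-likelihood, $p_{\bar\theta}(\tau)\ge e^{-D}p_{\hat\theta}(\tau)$. Since $p_{\hat\theta}$ has mean $\tau$, Lemma \ref{L:Sym} gives $\int\sqrt{p(s)p(-s)}\,ds\ge2^{-q}e^{-D}$. Write $p(s)p(-s)$ as the product of a minimum and a maximum, and apply the Cauchy--Schwarz inequality. The maximum has integral at most $2$, so
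\[
\int p^\circ\ge\tfrac12\,4^{-q}e^{-2D}.
\]

\emph{Step 3: the mass of $k_1$.} Let $j_0=2\sqrt q$, and let $s\sim N(0,t\,\mathrm{Id})$ be independent of $X$. By (F3), the joint $L^{j_0}$ norm of $s\cdot X$ is at most $C\sqrt{tj_0q}\le C\sqrt{c_0}\,j_0$. By Markov's inequality, with probability at least $1/2$ over $s$, the $L^{j_0}(P_\tau)$ norm of $s\cdot X$ is at most twice this. For such $s$ and small $c_0$, (F4) gives $\|4s\cdot X\|_j\le\max(j,j_0)/(2e)$ for all $j\ge1$. Summing the exponential series,
\[
\E e^{4|s\cdot X|}\le e^{\sqrt q/e}+\sum_{j\ge1}2^{-j}\le e^{\sqrt q}.
\]
So $s\in Q$ with probability at least $1/2$, and $\int k_1\ge\frac12(2\pi)^{q/2}\ge1$. With Step 2,
\begin{equation}\label{Eq:mass}
\beta:=\int J\ge c^qe^{-2D}.
\end{equation}

\emph{Step 4: the Laplace transform of $J$.} Let $\hat J(u)=\int J(s)e^{u\cdot s}ds$. Since $p^\circ(s)\le\sqrt{p(s)p(-s)}$, the Cauchy--Schwarz inequality gives $\int p^\circ(s)e^{u\cdot s}ds\le\exp\{\frac12\Delta^A_{\bar\theta}(u)\}$. Condition \ref{A:Prior} gives $\frac12\Delta^A_{\bar\theta}\le\Delta^W_{\bar\theta}$. Also $\int k_1(s)e^{u\cdot s}ds\le(2\pi)^{q/2}e^{|u|^2/2}$. Therefore
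\begin{equation}\label{Eq:Laplace}
\int\hat J(u)^{-1/2}du\ge\frac{c^q}{f_\tau(\bar\theta)}\int\sqrt{f_\tau(\bar\theta+u)f_\tau(\bar\theta-u)}\,e^{-|u|^2/4}du\ge c^q.
\end{equation}
The last inequality uses (F2) and Lemma \ref{L:Sym}, both applied to the posterior.

\emph{Step 5: duality.} The function $J$ is even and log-concave, so $J\le J(0)$. Hence
\[
J\left(\frac{z+s}2\right)\ge\sqrt{J(z)J(s)}\ge J(s)\sqrt{J(z)/J(0)}.
\]
Multiply by $2^{-q}e^{u\cdot(z+s)/2}$ and integrate over $s$. Since $J$ is even, $\hat J(u/2)\ge\beta$, and we obtain $\hat J(u)\ge2^{-q}\beta\sqrt{J(z)/J(0)}\,e^{u\cdot z/2}$. That is,
\[
\left(\frac{2^{-q}\beta}{\hat J(u)}\right)^{1/2}\left(\frac{J(z)}{J(0)}\right)^{1/4}\le e^{-u\cdot z/4}\qquad\text{for all }u,z.
\]
By (F6), the product of the integrals of the two factors is at most $(8\pi)^q$. The second factor has integral at least $\beta/J(0)$. With \eqref{Eq:Laplace} and \eqref{Eq:mass}, we get $J(0)\ge c^q\beta^{3/2}\ge c^qe^{-3D}$.
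\end{proof}

\section{The case of a general exponential family}\label{S:General}

We now prove Theorem \ref{T:General}. The law of $T$ may be discrete or singular, and it need not have any symmetric part around the observed value. The following lemma shows that most points are nevertheless close to the barycenter of a substantial part of that law. Its proof adapts to measures the argument of Dudley \cite{Dudley} and Bronshtein and Ivanov \cite{BI} for approximating convex bodies.

\begin{lemma}\label{L:Barycenter}
Let $\nu$ be any probability measure on the closed unit ball of $\R^q$, and let $0<r\le1$. Let $a(x)$ be the supremum of all $a\in(0,1]$ for which some probability measure $\mu\le\nu/a$ satisfies
\begin{equation}\label{Eq:Bary}
\left|\int(y-x)\,\mu(dy)\right|+\int|y-x|^2\mu(dy)\le r^2,
\end{equation}
with $a(x)=0$ if there is none. Then $\int\log(1/a(x))\,\nu(dx)\le q\log(C/r)$.
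\end{lemma}

\begin{proof}
Fix $a\in(0,1]$. The set $\mathcal M$ of probability measures $\mu\le\nu/a$ is convex and weakly compact. Put $h_{x,u}(y)=|y-x|^2-u\cdot(y-x)$. The left side of \eqref{Eq:Bary} is $\max_{|u|\le1}\int h_{x,u}d\mu$.

Let $Z$ be the set of $x$ in the ball for which no $\mu\in\mathcal M$ satisfies \eqref{Eq:Bary}. By the minimax theorem, each $x\in Z$ has a vector $u=u(x)$ with $|u|\le1$ and $\min_{\mu\in\mathcal M}\int h_{x,u}d\mu>r^2$. This minimum is continuous in $(x,u)$, so $u(x)$ can be chosen measurably from a countable set. Then
\begin{equation}\label{Eq:Cap}
\nu\{y:h_{x,u(x)}(y)\le r^2\}<a,
\end{equation}
since otherwise $\nu$ conditioned on this set would lie in $\mathcal M$.

Let $w(x)=x+u(x)/4$. For $x,x'\in Z$, put $d=x-x'$ and $d'=w(x)-w(x')$. Then
\[
h_{x,u(x)}(x')+h_{x',u(x')}(x)=2|d|^2+(u(x)-u(x'))\cdot d=4d'\cdot d-2|d|^2\le2|d'|^2.
\]
Partition the ball of radius $5/4$ into at most $(C/r)^q$ Borel sets of diameter at most $r$. Let $Z'\subset Z$ be the preimage under $w$ of one of them. For every pair $x,x'\in Z'$, one of the two terms on the left is at most $r^2$. By \eqref{Eq:Cap} and Fubini's theorem, $\nu(Z')^2\le2a\,\nu(Z')$. So $\nu(Z')\le2a$, and
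\[
\nu\{x:a(x)<a\}\le\nu(Z)\le2a\,(C/r)^q.
\]
Integrating this tail bound proves the lemma.
\end{proof}

We apply the lemma on the cells of a partition adapted to the posteriors. Since $W$ is convex, the set $\Omega=\{\Lambda<\infty\}$ is open and convex. It has $m(\Omega)=1$, and $P_x$ is log-concave for $x\in\Omega$. Let $\|s\|_x^2=s^T\nabla^2\Lambda(x)s$, the variance of $s\cdot\theta$ under $P_x$.

By H\"older's inequality and (F4), $|\nabla^3\Lambda(x)[s,u,u]|\le C\|s\|_x\|u\|_x^2$. This is the self-concordance used in \cite{BE}. Integrate it along the segment from $x$ to $y=x+s$, first with $u=s$ and then with general $u$. We obtain a universal $c_1\le1$ such that
\begin{equation}\label{Eq:SC}
\|y-x\|_x\le c_1\quad\Longrightarrow\quad y\in\Omega\ \text{ and }\ \tfrac12\|\cdot\|_x\le\|\cdot\|_y\le2\|\cdot\|_x.
\end{equation}
We take $c_1$ so small that the last two bounds in (F4) hold for $|s|\le4c_1$.

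Choose a maximal family of points $x_i\in\Omega$ such that the ellipsoids $E_i=\{y:\|y-x_i\|_{x_i}<c_1/5\}$ are disjoint. It is countable. For $x\in\Omega$, the corresponding ellipsoid around $x$ meets some $E_i$, and two applications of \eqref{Eq:SC} give $\|x-x_i\|_{x_i}\le c_1$. So $\Omega$ has a Borel partition into cells $\Omega_i\subset\{x:\|x-x_i\|_{x_i}\le c_1\}$. By \eqref{Eq:SC},
\begin{equation}\label{Eq:Diam}
\|y-x\|_x\le4c_1\qquad\text{for }x\in\Omega_i,\ y\in\Omega_i\cup E_i.
\end{equation}
The proof of the following bound is in the appendix.

\begin{lemma}\label{L:Entropy}
If $W$ is convex, then $\sum_im(\Omega_i)\log\frac1{m(\Omega_i)}\le I(\theta;T)+Cq\log(2q)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T:General}]
Fix a cell with $m(\Omega_i)>0$. Apply Lemma \ref{L:Barycenter} to $\nu=m(\cdot|\Omega_i)$, with origin $x_i$, norm $\|\cdot\|_{x_i}$ and $r=c\,\delta^{1/4}$. Let $x\in\Omega_i$, and let $\mu\le\nu/a$ satisfy \eqref{Eq:Bary}. Define $K=a\,d\mu/d\nu$ on $\Omega_i$ and $K=0$ elsewhere. This rule has $\alpha_K=a\,m(\Omega_i)$ and $P^K=\int P_y\,\mu(dy)$.

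We check that $H(P_x|P^K)\le\delta$. Under $P_x$, let $X=\theta-\E\theta$ and $\lambda(s)=\log\E e^{s\cdot X}$. Write $s=y-x$ and $\bar s=\int s\,d\mu$. Then
\[
F:=\frac{dP^K}{dP_x}=\int e^{s\cdot X-\lambda(s)}d\mu.
\]
By \eqref{Eq:Diam} and (F4), $0\le\lambda(s)\le C\|s\|_x^2$. With $|e^z-1-z|\le z^2e^{|z|}$ and H\"older's inequality, (F4) also gives $\|e^{s\cdot X-\lambda(s)}-1-s\cdot X\|_4\le C\|s\|_x^2$. By \eqref{Eq:Bary} and \eqref{Eq:SC},
\[
\|F-1\|_4\le C\|\bar s\|_x+C\int\|s\|_x^2\,d\mu\le Cr^2.
\]
Jensen's inequality gives $1/F\le Ce^{-\bar s\cdot X}$, so $\|1/F\|_2\le C$. Therefore, if $c$ is small,
\[
H(P_x|P^K)=\E(F-1-\log F)\le\E\frac{(F-1)^2}F\le Cr^4\le\delta.
\]
We have shown that $\log N(x,\delta)\le\log(1/m(\Omega_i))+\log(1/a(x))$ on $\Omega_i$. Integrate over $x$ and apply Lemmas \ref{L:Barycenter} and \ref{L:Entropy}.
\end{proof}

\section{Examples}\label{S:Examples}

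\subsection{Exponential observations with a gamma prior}
Let $T$ be the sum of $n\ge2$ exponential variables with rate $\lambda=-\theta$. Give $\lambda$ a gamma prior with shape $\alpha\le n+1$. Then $A=-n\log\lambda$, and $W=-(n+\alpha-1)\log\lambda$ up to an affine function. Corollary \ref{C:Main} applies, and the least cost has order $e^{G}\delta^{-1/4}$ in probability. For a fixed sample mean and a fixed prior, $e^G$ has order $\sqrt n$.

This corresponds to a relative entropy of order $n^2\varepsilon^4$ for a threshold $\varepsilon$ on the sample mean, whereas \cite[Section 6.1]{Spil} reports $n^3\varepsilon^4$. The difference comes from the covariance term in $\Var(\eta^2+2r\eta)$, where $r=\partial\log R$ in the notation used there. Its coefficient is $4r$, and it is entered as $2r$. With $4r$, the terms of order $n^3$ cancel.

\subsection{Normal observations with unknown mean and covariance}
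Let $X_1,\dots,X_n$ be normal in $\R^d$, with mean $\mu$ and precision matrix $\Psi$. Then $T=(\sum X_i,\sum X_iX_i^T)$ and $q=d(d+3)/2$. For a block of $j$ observations, the carrier density is proportional to
\[
\det\left(y_2-y_1y_1^T/j\right)^{(j-d-2)/2}
\]
on the set where the matrix is positive definite. It is log-concave for $j\ge d+2$. If $n\ge2d+4$ is even, $T$ is a sum of two such blocks.

Take a normal--Wishart prior with $\kappa\le n$ prior observations for the mean and $\nu_0\in(d-1,n+d+2]$ degrees of freedom. Up to affine functions of the natural parameter $(\Psi\mu,-\Psi/2)$,
\[
A=\tfrac n2\mu^T\Psi\mu-\tfrac n2\log\det\Psi,\qquad W=\tfrac{n+\kappa}2\mu^T\Psi\mu-\tfrac{n+\nu_0-d-2}2\log\det\Psi.
\]
Both $\mu^T\Psi\mu$ and $-\log\det\Psi$ are convex in the natural parameter. So $\frac12\nabla^2A\preceq\nabla^2W\preceq2\nabla^2A$, and Corollary \ref{C:Main} applies. For $d=1$ this includes all the sample sizes and the prior simulated in \cite{Spil}. For large $d$, it applies when $n$ is only of order $\sqrt q$.

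\subsection{Gibbs random fields}
Consider an Ising or Potts model on any finite graph, or an exponential random graph model, with $q$ sufficient statistics. Let the prior be Gaussian, or uniform on a convex body. Theorem \ref{T:General} applies. Apart from the mutual information, its bound does not depend on the size of the graph. It remains valid when the prior covers critical points or regions of phase coexistence, where the statistics need not be asymptotically normal.

\section{Conclusions}\label{S:Conclusions}

Under the hypotheses of Corollary \ref{C:Main}, the least cost of rejection ABC for typical data has two factors. The first, $e^G$, is the price of finding the posterior when starting from the prior. The second, $(q/\delta)^{q/4}$, is the price of matching the data. Up to a universal factor in $\delta$, the second is the same for all these models and sample sizes, and no summary or distance reduces it. For general exponential families with log-concave priors, the same dependence on the information and on $\delta$ is achievable on average.

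Several questions remain. We have not estimated the universal constants, or treated tolerances larger than one. The lower bound concerns the posterior of the whole natural parameter, and does not cover curved families or marginal posteriors. For general carriers, we do not know whether the remainder in Theorem \ref{T:General} can be lowered to $\frac q4\log q+\mathcal O(q)$. Finally, $\bar\theta$, $\Gamma$ and $Q$ are posterior functionals, and $b$ solves a convex problem in simulated statistics. It would be useful to know how many pilot simulations are needed to estimate them well enough.

\appendix

\section{Proofs of auxiliary results}

\begin{proof}[Proof of Lemma \ref{L:Sym}]
The vectors $Z=(U+U')/2$ and $Z'=(U-U')/2$ have joint density $2^qf(z+s)f(z-s)$. Let $\rho$ be the density of $Z$. By log-concavity, $\sqrt{f(z+s)f(z-s)}\le f(z)$. Hence
\[
\rho(z)\,\E\left[e^{-\lambda|Z'|^2}\,\middle|\,Z=z\right]\le2^qf(z)S_\lambda(z).
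\]
For $\lambda=0$, dividing by $S_0(z)$ and integrating over $\{\rho>0\}$ gives the second claim. In general, taking logarithms and using Jensen's inequality gives
\[
\E\log S_\lambda(Z)\ge H(\rho|f)-q\log2-\lambda\E|Z'|^2\ge-q\log2-\tfrac\lambda2\tr\Cov U.
\]
By (F7), $S_\lambda$ is log-concave. So $\log S_\lambda(\E U)\ge\E\log S_\lambda(Z)$, which gives the first claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Main}(iii)]
Fix $\theta$, and write $T=Y_1+\dots+Y_n$. The function
\[
\psi_\theta(y)=\sup_v\left\{v\cdot y-\log\E[e^{v\cdot Y_1}|\theta]\right\}
\]
is convex and nonnegative, and $\log(p_{\hat\theta}(T)/p_\theta(T))=n\psi_\theta(T/n)$. By Jensen's inequality for the posterior, it suffices to show that
\begin{equation}\label{Eq:Wilks}
\E\left[e^{n\psi_\theta(T/n)/3}\,\middle|\,\theta\right]\le2^q.
\end{equation}

Suppose that $n$ is even. Let $U,U'$ be the sums of the two halves, and let $f$ be their density. For every $v$, the Cauchy--Schwarz inequality gives
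\[
S_0(z)=\int\sqrt{f(z+s)e^{v\cdot s}}\sqrt{f(z-s)e^{-v\cdot s}}\,ds\le\E[e^{v\cdot(U-z)}|\theta].
\]
Minimizing over $v$ at $z=T/2$ gives $e^{n\psi_\theta(T/n)/2}\le1/S_0(T/2)$. Lemma \ref{L:Sym} then gives \eqref{Eq:Wilks}, even with $2$ in place of $3$.

If $n\ge3$ is odd, $T/n$ is the average of the $n$ means that omit one term, and $n/3\le(n-1)/2$. The function $e^{(n-1)\psi_\theta/2}$ is convex. So \eqref{Eq:Wilks} follows from the stronger bound for $n-1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:Entropy}]
Let $\iota$ be the index of the cell that contains $T$. The entropy of $\iota$ equals $I(\theta;\iota)$ plus its conditional entropy given $\theta$. It is therefore at most $I(\theta;T)+\E\log(1/w_\iota(\theta))$, for any nonnegative weights with $\sum_iw_i(\theta)\le1$.

\emph{The weights.} Almost surely, $\theta$ is interior to $\{W<\infty\}$, so $W$ has a subgradient $z$ at $\theta$. For $y\in\Omega$ and $u\in\R^q$,
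\[
\log\frac{\sup f_y}{f_y(\theta)}\ge y\cdot u-W(\theta+u)+W(\theta)\ge(y-z)\cdot u-\Delta^W_\theta(u).
\]
Set $v(\theta)=\int e^{-\Delta^W_\theta(u)}du$ and
\[
w_i(\theta)=\frac{v(\theta)}{(2\pi)^q}\int_{E_i}\frac{f_y(\theta)}{\sup f_y}\,dy.
\]
The function $\Delta^W_\theta$ is even and the $E_i$ are disjoint. So (F6) gives $\sum_iw_i(\theta)\le1$.

Fix $x\in\Omega_i$, and let $\E$ now refer to $P_x$. We must show that $\E\log w_i(\theta)\ge-Cq\log(2q)$. The weights are invariant under linear changes of variables, so we may assume that $P_x$ has identity covariance.

\emph{The integral over $E_i$.} By \eqref{Eq:SC}, the norms $\|\cdot\|_y$ with $y\in E_i$ are within a factor $4$ of the Euclidean norm. Hence $E_i$ has volume at least $(c/\sqrt q)^q$, and $\sup f_y\le C^q$ by (F2). The entropy of $P_x$ is at most $\frac q2\log(2\pi e)$. Also $H(P_x|P_y)=\log\E e^{(y-x)\cdot(\theta-\E\theta)}\le C$, by \eqref{Eq:Diam} and (F4). So $\E\log f_y(\theta)\ge-Cq$. By Jensen's inequality,
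\[
\E\log\int_{E_i}\frac{f_y(\theta)}{\sup f_y}\,dy\ge-Cq\log(2q).
\]

\emph{The factor $v$.} Let $e_1,\dots,e_q$ be the coordinate vectors, and put
\[
\epsilon_j(\theta)=\sup\left\{\epsilon\in[0,1/18]:\Delta^W_\theta(\epsilon e_j)\le2\right\}.
\]
By convexity, $\Delta^W_\theta\le2$ inside the convex hull of the points $\pm\epsilon_je_j$. Thus $v(\theta)\ge e^{-2}\prod_j\epsilon_j(\theta)/q!$. Consider
\[
\phi(u)=\E e^{-\Delta^W_\theta(u)/2}=\int\sqrt{f_x(\theta+u)f_x(\theta-u)}\,d\theta.
\]
This function is log-concave by (F7), and $\phi(0)=1$. Restrict the integral to the ball of radius $1/18$ around the mean of $P_x$. Then (F5) gives $\phi(e_j/18)\ge(c/\sqrt q)^q\ge e^{-Cq^2}$. By log-concavity, $1-\phi(\epsilon e_j)\le Cq^2\epsilon$ for $0\le\epsilon\le1/18$. Markov's inequality now gives
\[
P_x(\epsilon_j<\epsilon)\le P_x\left(\Delta^W_\theta(\epsilon e_j)>2\right)\le\frac{1-\phi(\epsilon e_j)}{1-e^{-1}}\le Cq^2\epsilon.
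\]
Hence $\E\log(1/\epsilon_j)\le\log(Cq^2)$, and $\E\log v(\theta)\ge-Cq\log(2q)$. This completes the proof.
\end{proof}

\end{document}
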